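# Multiclass Interpolation with Arbitrary Class Geometry: The Class Exponent Is Exactly Halved

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Gaussian bi-level model, minimum-norm interpolation of one-hot labels learns $k\asymp n^t$ orthonormal classes from $n$ examples when $t$ is below a known exponent $\tau$. We determine how much of this holds when the labels come from an arbitrary linear classifier on the favored features. The usual argmax rule can fail even for equiprobable, asymptotically orthogonal classes. Nevertheless, with a learned encoding of the labels, interpolation has error $O(kn^{-\tau/2})$ for every class geometry, however imbalanced or ill-conditioned. A planar example shows that no encoding or decoder improves this by more than a constant factor, so the worst-case exponent is exactly $\tau/2$. The upper bound comes from viewing the classes as an electrical network and applying Foster's theorem. We also find the worst-case exponent for unrestricted learners. On an open set of parameters, recoded interpolation is minimax optimal up to constants.

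## 1 Introduction

Overparameterized linear models can fit their training labels exactly and still classify well, even where the corresponding regression problem fails (Muthukumar et al., 2021). Subramanian, Arya and Sahai (2022) showed that this persists with polynomially many classes, and Wu and Sahai (2023) found the sharp threshold. Their explanation counts positive examples. Each class receives a fraction $1/k$ of the data, so the ratio of surviving signal to contamination falls by a factor of $\sqrt k$.

Both papers define the classes by orthonormal directions, and Subramanian et al. leave more general label models open. The restriction matters. Orthonormal classes are equally frequent, and every class borders every other in the same way. In other problems, some classes are rare, some are nearly indistinguishable, and each may have only a few neighbors.

The interpolator essentially keeps one noisy first moment per class. Since the shape of a classifier can depend very unstably on these moments, it is not clear that any guarantee holds uniformly over geometries. We show that one does, and that the factor $\sqrt k$ becomes exactly $k$.

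## 2 Our contributions

Theorem 1 determines, up to constants, the worst-case error of minimum-norm interpolation (MNI) with the best label encoding. Its upper bound assumes no margin, class balance or condition number. Its lower bound applies to every function of the interpolator's scores, including functions chosen with knowledge of the true classifier.

Theorem 2 gives the worst-case threshold for all learners that are not told the favored directions. It shows that the halving is unavoidable when the unfavored features are the bottleneck. Proposition 3 shows that changing the encoding is necessary, even very close to the orthonormal model.

The main idea concerns survival. For a general geometry, the scalar survival of earlier analyses becomes the Laplacian of a weighted graph on the classes. Inverting this Laplacian amplifies the contamination on each boundary by at most an effective resistance. That boundary contributes to the error in proportion to its conductance. By Foster's theorem these products sum to $k-1$, whatever the geometry.

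## 3 Related Work

### 3.1 Overparameterized classification

The survival and contamination analysis of binary classification is due to Muthukumar et al. (2021). Wang, Muthukumar and Thrampoulidis (2021) treat finitely many classes and give conditions under which the multiclass SVM equals MNI. The closest results to ours are those of Subramanian et al. (2022) and Wu and Sahai (2023). The latter also point to class imbalance and information-theoretic limits as open issues.

For latent mixture models, Bing and Wegkamp (2022a,b) analyze principal-component classifiers and correct the intercept of a binary interpolator on held-out data. Ranade and Sahai (2026) discuss restoring survival by a scalar rescaling. Our recoding is a matrix version of such corrections.

### 3.2 Class means and label encodings

Least squares on one-hot labels can mask a class entirely, and post-processing its scores is a classical remedy (Hastie, Tibshirani and Buja, 1994). Output codes (Dietterich and Bakiri, 1995) and sliced inverse regression (Li, 1991) are related ideas.

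Diakonikolas, Iakovidis, Kane and Zarifis (2025) show that the class means of a Gaussian linear classifier reveal some relevant direction. They iterate this observation to learn under adversarial noise from $d\,2^{\mathrm{poly}(k/\epsilon)}$ samples, and they use an $O(k)$ bound on Gaussian surface area. Diakonikolas, Iakovidis and Ma (2026) obtain polynomial-time learners from pairwise separators. Those works use more samples than features. We need, and prove, that a single round of noisy class means suffices, with optimal dependence on $k$.

Laplacians built from the interfaces of a partition appear in semi-discrete optimal transport (Kitagawa, Mérigot and Thibert, 2019) and Gaussian isoperimetry (Milman and Neeman, 2022). Lemma 2 adapts the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986; see also Ledoux, 1994). The resistance identity is due to Foster (1949). We have not seen these tools combined to bound a classification error.

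## 4 Problem setup

**Definition 1 (Bi-level ensemble; Subramanian et al., 2022).** Fix $p>1$, $0\le t<r<1$, $0<q<p-r$ and a positive integer $c_k$. Set
$$d=\lfloor n^p\rfloor,\quad s=\lfloor n^r\rfloor,\quad k=c_k\lfloor n^t\rfloor,\quad \lambda_F=\frac{n^{-q}d}{s},\quad \lambda_U=\frac{(1-n^{-q})d}{d-s}.$$
Points $x=(z,v)\sim N(0,I_d)$ are drawn independently, with favored part $z\in\mathbb R^s$. The learner sees $x^w=(\sqrt{\lambda_F}\,z,\sqrt{\lambda_U}\,v)$. We assume $k\ge3$.

**Assumption 1 (General noiseless model).** The label of $x$ is
$$\ell(z)=\arg\max_m\,(\mu_m^\top z+\beta_m),$$
for a list of at most $k$ pairs $(\mu_m,\beta_m)\in\mathbb R^s\times\mathbb R$. We call this list the *geometry*. Throughout, ties go to the smallest index.

The *orthonormal* geometry of earlier work has $\mu_m=e_m$ and $\beta_m=0$. The *fan* has
$$\mu_m=\left(\cos\tfrac{2\pi m}{k},\ \sin\tfrac{2\pi m}{k},\ 0,\dots,0\right),\qquad \beta_m=0.$$
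Its classes are $k$ equal sectors of a plane.

Let $X^w\in\mathbb R^{n\times d}$ hold the training points and let $Y$ hold their one-hot labels. The MNI scores of a test point are
$$u=Y^\top\big(X^w(X^w)^\top\big)^{-1}X^wx^w.$$
The *argmax rule* predicts $\arg\max_m u[m]$. Centering the labels, as earlier work does, leaves this prediction unchanged.

If class $m$ is instead encoded by the $m$th column of a matrix $B$, then MNI outputs $Bu$. We therefore call $u\mapsto\arg\max_m(Bu+\gamma)[m]$ a *linear decoder*. A general *decoder* is any function of $u$, chosen using any information independent of the test point.

**Definition 2 (Recoded MNI).** Fit MNI on $n$ labeled points. Predict with a linear decoder that makes the fewest mistakes on $n$ further labeled points.

Recoded MNI does not know the geometry. We write $P(\mathcal E_{err})$ for the misclassification probability over all samples and the test point. Positive constants $c,C$, and the meaning of "large $n$", depend only on $p,q,r,t,c_k$. They never depend on the geometry.

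## 5 Main result

Define
$$\tau=\min\big(1-r,\ p+1-2\max(1,q+r)\big),\qquad \tau_0=p+1-2(q+r).$$
For orthonormal classes, Wu and Sahai (2023) prove that the argmax rule generalizes if $t<\tau$ and fails if $t>\tau$.

**Theorem 1 (Worst-case error of interpolation).** For large $n$:

**(a)** For every geometry, recoded MNI satisfies $P(\mathcal E_{err})\le Ck\,n^{-\tau/2}$.

**(b)** For the fan, every decoder satisfies $P(\mathcal E_{err})\ge c\min(1,k\,n^{-\tau/2})$. If $t>\max(0,\tau/2)$, then $P(\mathcal E_{err})\to1$.

To compare with other methods we hide the coordinate system, which MNI does not use. A *learner* receives $2n$ labeled points and the test point, all multiplied by one unknown Haar-distributed orthogonal matrix. It may know the bi-level parameters.

**Theorem 2 (Worst-case region for all learners).** For large $n$:

**(a)** For the fan, every learner satisfies $P(\mathcal E_{err})\ge c\min(1,k\,n^{-\tau_0/2})$. If $t>\max(0,\tau_0/2)$, then $P(\mathcal E_{err})\to1$.

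**(b)** If $t>1-r$, every learner has $P(\mathcal E_{err})\ge\frac12-o(1)$ on some geometry.

**(c)** There is a learner with $P(\mathcal E_{err})\le C(k\,n^{-\tau_0/2}+ks\ln n/n)$ for every geometry.

| Method | Geometry | Critical value of $t$ |
|---|---|---|
| MNI, argmax rule | orthonormal | $\tau$ (Wu and Sahai) |
| MNI, best encoding or decoder | worst case | $\tau/2$ |
| Best learner | worst case | $\min(1-r,\ \tau_0/2)$ |

If $q+r\ge1$ and $p\le 2q+r$, then $\tau=\tau_0$. In this region, recoded MNI has the smallest worst-case error of any learner, up to a constant factor. For example, $(p,q,r,t)=(1.8,0.8,0.4,0.3)$ gives $\tau=\tau_0=0.4$. MNI then learns the orthonormal classes, while every learner misclassifies almost every point of the fan.

These two geometries have the same expected number of positive examples per class, so that number does not determine the difficulty. Subramanian et al. observe that $k$ times more data can compensate for having $k$ classes. For the fan, Lemmas 6 and 7 show that any learner with $N\le(d-s)/2$ examples needs $N\gg k^2d/\lambda_F^2$ for vanishing error.

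Finally, the argmax rule does not tolerate even a vanishing departure from orthogonality.

**Proposition 3 (Recoding is necessary).** Let $0<t<\tau$ and $c_k=2^J$ for a fixed integer $J\ge1$. There are geometries with equiprobable classes, unit vectors $\mu_m$, zero offsets and $\max_{a\ne b}|\mu_a^\top\mu_b|\to0$, for which the argmax rule has
$$\liminf_{n\to\infty}P(\mathcal E_{err})\ge1-(4/5)^J.$$

### 5.1 Proof sketch

Join classes $a$ and $b$ by a wire of conductance
$$\kappa_{ab}=\frac{\text{Gaussian area of their common boundary}}{|\mu_a-\mu_b|}.$$
Let $L$ be the Laplacian of this network, and let $M$ have rows $\mu_m^\top$. Up to a common scale, the MNI scores are $LMz$ plus contamination at level $\eta\asymp n^{-\tau/2}$. For orthonormal classes, $L$ acts as a scalar on score differences, which is why the argmax rule works there.

In general, send a unit current from $a$ to $b$ and encode each class by its voltage. Interpolating this encoding estimates $(\mu_a-\mu_b)^\top z$. The voltages lie in an interval whose length is the effective resistance $R_{ab}$, so the estimate has error $O(\eta R_{ab})$. This leads to
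$$\text{error}\ \lesssim\ \sum_{a<b}\underbrace{\kappa_{ab}}_{\text{density of close calls}}\cdot\underbrace{\eta R_{ab}}_{\text{contamination}}=(k-1)\eta.$$

One cannot simply multiply the scores by $L^+$, because a rare class could then acquire an enormous noisy score. We classify the conditional mean $\mathbb E[z\mid u]$ instead, and use the voltages only to bound its conditional variances.

For the lower bounds, we show that the test point's position in the plane of the fan is seen only through a blur. Classification fails once that blur is wider than a sector.

## 6 Conclusion

The orthonormal theory extends to every linear classifier on the favored features, at two costs. The label encoding must be adapted, and the class exponent falls from $\tau$ to $\tau/2$. Interpolation cannot avoid either cost.

Our results are statistical. The decoder in Definition 2 minimizes a zero-one loss, and we do not show that it can be found in polynomial time. We also leave open the boundary $t=1-r$ in Theorem 2, and the worst-case exponent of the multiclass SVM where it differs from MNI.

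---

Appendix A fixes notation. Appendix B states seven lemmas and derives both theorems from them. Appendix C records the standard facts we use. Appendices D and E prove the lemmas, and Appendix F proves Proposition 3. We take $n$ large throughout.

## A Notation

We delete classes of probability zero, which makes the $\mu_m$ distinct. Our upper bounds only improve with fewer classes, so we still write $k$ for their number. Vector norms $|\cdot|$ are Euclidean, and $\|\cdot\|$ is the operator norm.

| Symbol | Meaning |
|---|---|
| $Z,\ V$ | unweighted favored and unfavored training matrices |
| $D,\ \lambda$ | $d-s$ and $\lambda_F/\lambda_U$ |
| $W,\ A$ | $VV^\top$ and $\lambda ZZ^\top+W$ |
| $\rho$ | $\lambda n/(\lambda n+D)$ |
| $\eta^2$ | $s/n+n/(D\rho^2)$ |
| $\Vert f\Vert_\ell^2$ | $\mathbb E f[\ell(z)]^2$, for $f\in\mathbb R^k$ |
| $K_a,\ F_{ab}$ | closed cell of class $a$, and $K_a\cap K_b$ |
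| $\varphi$ | standard Gaussian density |
| $w,\ Z_0$ | first two test coordinates, and first two columns of $Z$ |

With integrals over faces taken against $(s-1)$-dimensional surface measure, set
$$\kappa_{ab}=\frac1{|\mu_a-\mu_b|}\int_{F_{ab}}\varphi,\qquad L=\sum_{a<b}\kappa_{ab}(e_a-e_b)(e_a-e_b)^\top.$$
Since $\lambda\asymp n^{p-q-r}$ and $\rho\asymp\min(1,n^{1-q-r})$,
$$\eta\asymp n^{-\tau/2},\qquad \lambda^{-1}\sqrt{D/n}\asymp n^{-\tau_0/2}.\tag{1}$$
For $f\in\mathbb R^k$, the scores satisfy
$$f^\top u=\hat\theta_f^\top z+\hat\phi_f^\top v,\qquad \hat\theta_f=\lambda Z^\top A^{-1}Yf,\qquad \hat\phi_f=V^\top A^{-1}Yf.\tag{2}$$
Let $\mathcal G$ be the event that
$$\|Z^\top Z/n-I\|\le5\sqrt{s/n},\qquad \|W/D-I\|\le5\sqrt{n/D},\qquad \max_i|z_i|^2\le2s.$$
Facts 1 and 2 in Appendix C give $P(\mathcal G^c)\le1/n$.

## B Proof of Theorems 1 and 2

The first four lemmas give the upper bounds.

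**Lemma 1 (Survival is a Laplacian).** We have $\mathbb E[e_\ell z^\top]=LM$. There are vectors $f_{ab}\in\mathbb R^k$ such that
$$\mathbb E\big[f_{ab}[\ell]\,z\big]=\mu_a-\mu_b,\qquad \Gamma:=\sum_{a<b}\kappa_{ab}\|f_{ab}\|_\ell\le\frac{k-1}2.$$
For the orthonormal geometry, $\Gamma=(k-1)/\sqrt{2k}$.

**Lemma 2 (From pairwise estimates to one classifier).** Let $u$ be any fixed linear function of $x$, and let $\hat z=\mathbb E[z\mid u]$. Put $\sigma_{ab}^2=\min_f\mathbb E\big((\mu_a-\mu_b)^\top z-f^\top u\big)^2$. Then
$$P\big(\ell(\hat z)\ne\ell(z)\big)\le\sqrt{2\pi}\sum_{a<b}\kappa_{ab}\sigma_{ab}.$$

**Lemma 3 (Upper bound on contamination).** For a deterministic $f\in\mathbb R^k$, let $\theta_f=\mathbb E[f[\ell]z]$. Then
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\big(f^\top u/\rho-\theta_f^\top z\big)^2\Big]\le C\eta^2\|f\|_\ell^2.$$

**Lemma 4 (Learning the decoder).** Fix a feature map into $\mathbb R^h$. A linear decoder that minimizes the number of mistakes on $n$ fresh examples has expected error at most $2\varepsilon^*+Ckh\ln n/n$, where $\varepsilon^*$ is the error of any fixed linear decoder.

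For the lower bounds, call an observation *$\sigma$-blurred* if its conditional laws $P_w$ given $w$ satisfy
$$\mathrm{TV}(P_w,P_{w'})\le|w-w'|/\sigma\qquad\text{whenever }|w|=|w'|.$$
Processing an observation with independent randomness preserves this property. The next three lemmas concern the fan.

**Lemma 5 (Lower bound on contamination).** With probability $1-o(1)$ over the training set, the score vector $u$ is $c\eta$-blurred conditionally on that set.

**Lemma 6 (What any learner sees).** With $N\le D/2$ labeled points and a Haar rotation, the learner's entire input is $\sigma$-blurred for $\sigma=\lambda^{-1}\sqrt{D/N}$.

**Lemma 7 (Classifying a blurred fan).** Any prediction from a $\sigma$-blurred observation has error at least $c\min(1,k\sigma)$. Its accuracy is at most $C/\sqrt{k\min(1,\sigma)}$.

We now derive the theorems from these lemmas.

**Theorem 1(a).** Condition on the first sample. Then $\hat z$ is linear in $u$, so $u\mapsto\ell(\hat z)$ is a linear decoder. Lemma 3 with $f=f_{ab}$ and Jensen's inequality give
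$$\mathbb E[\mathbf 1_{\mathcal G}\sigma_{ab}]\le C\eta\|f_{ab}\|_\ell.$$
By Lemma 2, this decoder has expected error at most $C\Gamma\eta+1/n$. Lemma 4 with $h=k$ then gives, for recoded MNI,
$$P(\mathcal E_{err})\le C\big(\Gamma\eta+k^2\ln n/n\big).\tag{3}$$
We may assume $k\eta\le1$. Since $1/n\le\eta^2/s$, we have $k^2\ln n/n\le k^2\eta^2\ln n/s\le k\eta$. Now use $\Gamma\le k/2$ and (1). ∎

For orthonormal classes, $\Gamma\asymp\sqrt k$, and $t<\min(r,1-r)$ implies $t<1/2$. So (3) tends to zero throughout $t<\tau$, and recoding loses none of the known region.

**Theorems 1(b) and 2(a).** Apply Lemma 7 to Lemma 5, and to Lemma 6 with $N=2n$, respectively. Then use (1). ∎

**Theorem 2(b).** Let $\nu_1,\dots,\nu_h$ be the directions of a fan with $h=\lfloor k/2\rfloor$ sectors. Let $\omega_1,\dots,\omega_h$ be independent standard Gaussian vectors in the other $s-2$ favored coordinates. Take $\mu_{j,\pm}=T\nu_j\pm\omega_j$ with zero offsets.

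As $T\to\infty$, the label of almost every point is eventually its sector $j$ together with $\operatorname{sign}(\omega_j^\top z)$. By bounded convergence, it suffices to bound the error for this limiting label, averaged over the $\omega_j$.

Reveal the rotation and, for each $j$, the values $\omega_j^\top z_i$ at the training points in sector $j$. Let the test point lie in sector $j$, and let $z'$ be its last $s-2$ favored coordinates. Let $\Pi$ project onto the span of the corresponding coordinates of the training points in that sector.

The term $\omega_j^\top\Pi z'$ is known, and its second moment is
$$\mathbb E\operatorname{rank}\Pi\le2n/h=o(s).$$
The remainder $\omega_j^\top(I-\Pi)z'$ is conditionally a centered Gaussian. Its variance $|(I-\Pi)z'|^2$ is $(1+o(1))s$ in probability. Hence the conditional probability of either sign tends to $1/2$ in probability. ∎

**Theorem 2(c).** We may assume $\tau_0>0$, so that $\sqrt{nD}=o(\lambda n)$. Let $U\in\mathbb R^{n\times s}$ hold the top $s$ eigenvectors of $A$. Use the principal-component features
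$$\tilde u=U^\top X^wx^w/\lambda_U=\lambda U^\top Zz+U^\top Vv,$$
which depend only on inner products.

On $\mathcal G$ we have $\|W-DI\|=o(\lambda n)$. Weyl's inequality gives $U^\top AU\succeq(D+(1-o(1))\lambda n)I$, and therefore $U^\top ZZ^\top U\succeq(n/2)I$. Thus $(\lambda U^\top Z)^{-1}\tilde u-z$ has covariance at most $4D/(\lambda^2n)$ times the identity. For these features,
$$\sigma_{ab}\le Cn^{-\tau_0/2}|\mu_a-\mu_b|\le Cn^{-\tau_0/2}\|f_{ab}\|_\ell,$$
where the last step uses Lemma 1 and Cauchy–Schwarz. Apply Lemma 2, the bound on $\Gamma$, and Lemma 4 with $h=s$. ∎

## C Standard results that we use

**Fact 1** (Davidson and Szarek, 2001). Let $j\le m$ and $y\ge0$. With probability at least $1-2e^{-y^2/2}$, all singular values of an $m\times j$ standard Gaussian matrix lie within $\sqrt j+y$ of $\sqrt m$.

**Fact 2** (Chi-squared and Wishart laws). We have $P(\chi_s^2>2s)\le e^{-s/8}$, and $\mathbb E[1/\chi^2_\nu]=1/(\nu-2)$ for $\nu>2$. If $V$ is an $N\times D$ standard Gaussian matrix with $D>N+1$, then $\mathbb E\operatorname{tr}(VV^\top)^{-1}=N/(D-N-1)$.

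**Fact 3** (Vapnik; see Anthony and Shawe-Taylor, 1993). Suppose a class of zero-one losses has at most $S$ patterns on any $2n$ examples. Its true errors $R$ and empirical errors $\hat R$ on $n$ independent examples satisfy
$$P\big(\text{some member has }R-\hat R>\epsilon\sqrt R\big)\le4Se^{-n\epsilon^2/4}.$$

**Fact 4** (Gaussian maxima). The maximum of $h$ independent standard Gaussians has mean $(1+o(1))\sqrt{2\ln h}$. After a deterministic shift and multiplication by $\sqrt{2\ln h}$, it converges in law to a standard Gumbel variable. For independent standard Gumbel variables $G_i$, the index $i$ maximizes $G_i+y_i$ with probability $e^{y_i}/\sum_je^{y_j}$.

## D Proof of the lemmas for the upper bounds

### D.1 Proof of Lemma 1

The cells are full-dimensional convex polyhedra with disjoint interiors. No three share an $(s-1)$-dimensional set, since two of them would lie on the same side of it and overlap. The outward unit normal of $K_a$ on $F_{ab}$ is $(\mu_b-\mu_a)/|\mu_b-\mu_a|$. Since $\nabla\varphi=-z\varphi$, the divergence theorem gives
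$$\int_{K_a}z\,\varphi(z)\,dz=\sum_{b\ne a}\kappa_{ab}(\mu_a-\mu_b).$$
This is row $a$ of the identity $\mathbb E[e_\ell z^\top]=LM$.

A generic segment between the interiors of two cells avoids all faces of dimension at most $s-2$. So the graph of positive conductances is connected, and the kernel of $L$ consists of the constants.

Let $f_{ab}$ solve $Lf_{ab}=e_a-e_b$ with $\mathbb Ef_{ab}[\ell]=0$. Then
$$\mathbb E\big[f_{ab}[\ell]z\big]=M^\top Lf_{ab}=\mu_a-\mu_b.$$

We claim that $f=f_{ab}$ attains its maximum at $a$. Otherwise every maximizer $m$ satisfies
$$0\ge(Lf)[m]=\sum_{m'\ne m}\kappa_{mm'}(f[m]-f[m']).$$
All terms are nonnegative, so every neighbor of $m$ is also a maximizer. By connectedness $a$ is then a maximizer, a contradiction. Likewise $f$ attains its minimum at $b$.

The centered variable $f_{ab}[\ell]$ therefore lies in an interval of length
$$R_{ab}=f_{ab}[a]-f_{ab}[b]=(e_a-e_b)^\top L^+(e_a-e_b).$$
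Hence $\|f_{ab}\|_\ell\le R_{ab}/2$. The bound on $\Gamma$ follows from Foster's identity,
$$\sum_{a<b}\kappa_{ab}R_{ab}=\operatorname{tr}(LL^+)=k-1.$$

In the orthonormal geometry, all conductances equal some $\kappa$, and $f_{ab}=(e_a-e_b)/(k\kappa)$. So $\Gamma=\binom k2\frac1k\sqrt{2/k}=(k-1)/\sqrt{2k}$. ∎

### D.2 Proof of Lemma 2

Write $z=\hat z+\xi$, where $\xi\sim N(0,\Sigma)$ is independent of $u$. Then $\sigma_{ab}=|\Sigma^{1/2}(\mu_a-\mu_b)|$. Let $\xi'$ be an independent copy of $\xi$, and put $z'=\hat z+\xi'$.

*Reduction to two conditional samples.* Fix $u$. Let $a=\ell(\hat z)$ and $\mathsf p_b=P(\ell(z)=b\mid u)$. Almost surely $z$ has no ties, so for $b\ne a$ the event $\ell(z)=b$ forces $(\mu_b-\mu_a)^\top\xi>0$. Thus $\mathsf p_b\le1/2$ for $b\ne a$, and
$$\sum_{b\ne a}\mathsf p_b\le2\sum_b\mathsf p_b(1-\mathsf p_b).$$
Averaging over $u$ gives
$$P(\ell(\hat z)\ne\ell(z))\le2P(\ell(z)\ne\ell(z'))=\sum_a\mathbb E\,|\mathbf 1_{K_a}(z)-\mathbf 1_{K_a}(z')|.\tag{4}$$

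*Rotation.* For $0\le\vartheta\le\pi/2$, put $z_\vartheta=\hat z+\xi\cos\vartheta+\xi'\sin\vartheta$. This vector is standard Gaussian. Its derivative in $\vartheta$ is $N(0,\Sigma)$ and independent of it. For a smooth $\psi$ with bounded gradient, integration along the path gives
$$\mathbb E|\psi(z)-\psi(z')|\le\frac\pi2\sqrt{\frac2\pi}\ \mathbb E|\Sigma^{1/2}\nabla\psi(z)|.$$

Take $\psi=\mathbf 1_{K_a}*\varphi_\epsilon$, where $\varphi_\epsilon$ is the $N(0,\epsilon I)$ density. With $\nu$ the outward normal, $\nabla\psi(z)=-\int_{\partial K_a}\nu(y)\varphi_\epsilon(z-y)\,dy$. Therefore
$$\mathbb E|\Sigma^{1/2}\nabla\psi(z)|\le\int_{\partial K_a}|\Sigma^{1/2}\nu|\,\varphi_{1+\epsilon}\ \xrightarrow[\epsilon\to0]{}\ \sum_{b\ne a}\kappa_{ab}\sigma_{ab}.$$
By bounded convergence, the $a$th term of (4) is at most $\sqrt{\pi/2}\sum_{b\ne a}\kappa_{ab}\sigma_{ab}$. Summing over $a$ proves the lemma. ∎

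### D.3 Proof of Lemma 3

Put $y=Yf$, so that $\mathbb E|y|^2=n\|f\|_\ell^2$. By (2), the expectation over the test point equals
$$|\hat\theta_f/\rho-\theta_f|^2+|\hat\phi_f|^2/\rho^2.$$

Since $W\preceq A$, on $\mathcal G$ we have
$$|\hat\phi_f|^2=y^\top A^{-1}WA^{-1}y\le y^\top W^{-1}y\le2|y|^2/D.$$
The second term thus contributes at most $2\eta^2\|f\|_\ell^2$.

For the first term, let $Q=DW^{-1}$ and $E=Z^\top QZ/n-I$. The identity
$$\lambda Z^\top A^{-1}=(\lambda^{-1}I+Z^\top W^{-1}Z)^{-1}Z^\top W^{-1},$$
together with $1/\rho=1+D/(\lambda n)$, gives
$$\hat\theta_f/\rho=(I+\rho E)^{-1}Z^\top Qy/n.$$
On $\mathcal G$, both $\|E\|$ and $\|Q-I\|$ are at most $C(\sqrt{s/n}+\sqrt{n/D})$. This quantity tends to zero and is at most $C\eta$. Also $\|Z\|\le\sqrt{2n}$ and $\rho\le1$. Hence
$$|\hat\theta_f/\rho-Z^\top y/n|\le C\eta\,|y|/\sqrt n.$$

Finally, on $\mathcal G$ the vector $Z^\top y/n$ equals the average of the independent vectors $z_iy_i\mathbf 1\{|z_i|^2\le2s\}$. That average has total variance at most $2s\|f\|_\ell^2/n$. By Cauchy–Schwarz and Fact 2, its squared bias as an estimate of $\theta_f$ is at most
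$$\|f\|_\ell^2\ \mathbb E\big[|z|^2\mathbf 1\{|z|^2>2s\}\big]\le\|f\|_\ell^2\,s/n.$$
Combining these bounds proves the lemma. ∎

### D.4 Proof of Lemma 4

A linear decoder has $P=k(h+1)$ parameters. Its predictions on $2n$ points are determined by the signs of $m=2n\binom k2$ linear forms in those parameters. Allowing zeros, the number of sign patterns is at most
$$\sum_{i\le P}2^i\binom mi\le(2m+1)^P=:S.$$

The inequality $R-\hat R\le\epsilon\sqrt R$ implies $R\le2\hat R+\epsilon^2$. Integrating the tail in Fact 3 gives
$$\mathbb E\sup(R-2\hat R)\le\frac{4(1+\ln 4S)}n\le \frac{Ckh\ln n}n.$$
The minimizer's empirical error has expectation at most $\varepsilon^*$, which completes the proof. ∎

## E Proof of the lemmas for the lower bounds

### E.1 Proof of Lemma 5

Write $Z=(Z_0,Z_1)$ and define
$$A_1=\lambda Z_1Z_1^\top+W,\qquad H=A_1^{-1}(\lambda^2Z_1Z_1^\top+W)A_1^{-1}.$$
For $f\in\mathbb R^k$, let $\theta=\lambda Z_0^\top A^{-1}Yf\in\mathbb R^2$ and $y^\circ=Yf-Z_0\theta$. Then $A^{-1}Yf=A_1^{-1}y^\circ$. By (2), $f^\top u$ is $\theta^\top w$ plus an independent Gaussian of variance $y^{\circ\top}Hy^\circ$. We bound this variance below for all $f$ simultaneously.

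*Step 1: the residual $y^\circ$ is large.* Let $\Pi_Y$ project onto the columns of $Y$. Obtain $\Xi$ from $Z_0$ by subtracting from each row the population mean of its class. Given the labels, the rows of $\Xi$ are independent and centered. Their second moments are at most $2$, because the label is independent of the radius. Thus $\mathbb E\|\Pi_Y\Xi\|_F^2\le2k=o(n)$.

The label depends only on the angle of $w$, so the covariance of a row of $\Xi$ is at least
$$\mathbb E\operatorname{Cov}(w\mid\text{angle})=\tfrac12\operatorname{Var}(|w|)\,I=(1-\pi/4)I.$$
The rows have bounded fourth moments, and $1-\pi/4>1/5$. By Chebyshev's and Markov's inequalities, with probability $1-o(1)$, for every $f$,
$$|y^\circ|\ge|(I-\Pi_Y)y^\circ|=|(I-\Pi_Y)\Xi\theta|\ge\sqrt{n/5}\,|\theta|.$$
On $\mathcal G$ we also have $|\theta|=\lambda|Z_0^\top A_1^{-1}y^\circ|\le C\lambda\sqrt n\,|y^\circ|/D$. Since $1/\rho=1+D/(\lambda n)$, the two bounds give
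$$|y^\circ|\ge c\sqrt n\,|\theta|/\rho.\tag{5}$$

*Step 2: eigenvalues of $H$.* On $\mathcal G$, at least $n-s$ eigenvalues of $A_1$ are at most $2D$, and $H\succeq(D/2)A_1^{-2}$. So $H$ has $n-s$ eigenvalues of size at least $1/(8D)$.

Also $H\succeq\lambda^2A_1^{-1}Z_1Z_1^\top A_1^{-1}$. Here $Z_1^\top Z_1\succeq(n/2)I$ and $\|A_1\|\le2(\lambda n+D)$. So $H$ has $s-2$ eigenvalues of size at least $\rho^2/(8n)$.

*Step 3: no encoding avoids these eigenspaces.* Every $y^\circ$ lies in the column span $\mathcal U$ of $(Y,Z_0)$. This space has dimension at most $k+2=o(s)$ and depends only on $Z_0$. The matrix $H$ is independent of $Z_0$, and its law is invariant under orthogonal conjugation. We may therefore take its ordered eigenbasis to be Haar-distributed and independent of $\mathcal U$.

In that basis, $\mathcal U$ is distributed as the column span of an $n\times\dim\mathcal U$ standard Gaussian matrix. Apply Fact 1 to this matrix and to its first $j$ rows, for $j=s-2$ and $j=n-s$. With probability $1-o(1)$, every vector of $\mathcal U$ has at least a fraction $j/(2n)$ of its squared norm in the top $j$ eigendirections. Together with Step 2 and (5), this gives
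$$y^{\circ\top}Hy^\circ\ge c\Big(\frac1D+\frac{\rho^2s}{n^2}\Big)|y^\circ|^2=c\,\frac{\rho^2\eta^2}{n}|y^\circ|^2\ge c'\eta^2|\theta|^2.\tag{6}$$

*Step 4: blur.* Write $u=\Theta^\top w+\xi$, where $\xi$ is a centered Gaussian independent of $w$. Inequality (6) says that $\operatorname{Cov}(\xi)\succeq\sigma^2\Theta^\top\Theta$ for $\sigma=\sqrt{c'}\,\eta$. So $u$ can be simulated from $w+\sigma g$, with $g\sim N(0,I_2)$, by applying $\Theta^\top$ and adding independent Gaussian noise. The observation $w+\sigma g$ is $\sigma$-blurred. ∎

### E.2 Proof of Lemma 6

In this proof, $Z$ and $V$ have $N$ rows. Two data matrices with the same Gram matrix differ by an orthogonal factor on the right. The Haar-rotated points can therefore be simulated from the Gram matrix of all $N+1$ points.

Reveal also $Z$ and all favored test coordinates except $w$. These determine the training labels. After subtracting known terms, the remaining information is
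$$W,\qquad \lambda Z_0w+Vv,\qquad \lambda|w|^2+|v|^2.$$

Put $g=W^{-1/2}Vv$ and $\chi=|v|^2-|g|^2$. Given $V$, these are independent, with $g\sim N(0,I_N)$ and $\chi\sim\chi^2_\nu$ for $\nu=D-N$. Fix $w,w'$ of equal length. Conditionally on $Z$, $W$ and the revealed test coordinates, the total variation distance between the two observations equals that between $(g,|v|^2)$ and $(g+h,|v|^2)$, where
$$h=\lambda W^{-1/2}Z_0(w'-w).$$

The pair $(g,|v|^2)$ has the continuously differentiable density $\mathsf p(g,y)=\varphi(g)\,\mathsf q(y-|g|^2)$, where $\mathsf q$ is the $\chi^2_\nu$ density. Since $(\ln\mathsf q)'(\chi)=\frac{\nu-2}{2\chi}-\frac12$,
$$\nabla_g\mathsf p=-g\,\frac{\nu-2}{\chi}\,\mathsf p.$$
Integrating along the shift and using Fact 2, the conditional distance is at most
$$\frac12\int|h^\top\nabla_g\mathsf p|=\frac12\,\mathbb E|h^\top g|\ \mathbb E\frac{\nu-2}\chi\le\frac{|h|}2.$$
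The conditioning variables are independent of $w$, so we may average over them. Fact 2 gives
$$\mathbb E|h|^2=\lambda^2|w-w'|^2\frac{N}{D-N-1}\le4\lambda^2|w-w'|^2\frac ND.$$
Hence the distance is at most $|w-w'|\,\lambda\sqrt{N/D}$. ∎

### E.3 Proof of Lemma 7

We may assume $\sigma\le1$. Let $\alpha(w)$ be the conditional probability of a correct prediction.

Put $\delta=\min(\pi/k,\sigma/4)$. Let $\mathcal B$ consist of the points with $|w|\le1$ that lie within angle $\delta$ of a boundary ray. Then $P(\mathcal B)=(1-e^{-1/2})k\delta/\pi$.

Reflection $w\mapsto w'$ in the nearest ray is, up to null sets, a measure-preserving involution of $\mathcal B$. It changes the class and moves each point by at most $\sigma/2$. Therefore $\alpha(w)+\alpha(w')\le3/2$. The error is at least $P(\mathcal B)/4\ge c\min(1,k\sigma)$.

For the accuracy bound we may assume $k\sigma\ge1$. Let $R$ be rotation by $2\pi/k$, and let $m=\lceil\sqrt{k\sigma}\rceil\le k$. The points $R^jw$, $0\le j<m$, lie in different classes and within distance $2\pi m|w|/k$ of $w$. Comparing each of their observation laws with $P_w$ gives
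$$\sum_{j<m}\alpha(R^jw)\le1+\frac{2\pi m^2|w|}{k\sigma}.$$
Take expectations, use rotation invariance, and divide by $m$. ∎

## F Proof of Proposition 3

Put $h=\lfloor n^t\rfloor$, $a_h=\sqrt{2\ln h}$ and $\delta=(\ln h)^{-1/4}$. Index the classes and the first $k$ favored coordinates by $m=(\omega,j)\in\{\pm1\}^J\times[h]$. We call $\omega$ the group of $m$. Let $\zeta\in\mathbb R^J$ be the next $J$ favored coordinates, and set
$$\mu_m^\top z=z[m]+\delta\,\omega^\top\zeta.$$
These vectors have equal norms. Normalizing them leaves the labels unchanged and gives inner products of size at most $J\delta^2\to0$. We work with the unnormalized vectors.

The model is invariant under permutations within each group, and under simultaneous signed permutations of $\omega$ and $\zeta$. So the classes are equiprobable.

*The true label.* Let $m_\omega$ maximize $z[m]$ within group $\omega$. By Fact 4, the variables $a_hz[m_\omega]$, after a common shift, converge to independent Gumbel variables $G_\omega$. These are independent of $\zeta$. Since $a_h\delta\to\infty$, the true label is $m_{\operatorname{sign}\zeta}$ with probability $1-o(1)$.

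*The population scores.* By Lemma 1, $\mathbb E[\mathbf 1\{\ell=m\}z[m']]=L_{mm'}$. The value $z[\ell]$ is within $2\delta\sum_i|\zeta_i|$ of $\max_mz[m]$. Symmetry and Fact 4 therefore give
$$kL_{mm}=\mathbb Ez[\ell]=(1+o(1))a_h.$$
The off-diagonal entries in row $m$ are nonpositive and sum to $-L_{mm}$. Each value occurs at least $h-1$ times, so their squares sum to at most $L_{mm}^2/(h-1)$. Symmetry and the description of the true label also give
$$k\,\mathbb E[\mathbf 1\{\ell=(\omega,j)\}\,\zeta]=\big(\sqrt{2/\pi}+o(1)\big)\,\omega.$$

*The MNI scores.* Lemma 3 with $f=e_m$ now yields
$$\frac{u[m]}{\rho L_{mm}}=z[m]+\frac{\sqrt{2/\pi}+o(1)}{a_h}\,\omega^\top\zeta+\epsilon_m.$$
Given the training set, $\epsilon_m$ is a centered Gaussian with some variance $\varsigma_m^2$. Because $0<t<\tau$, there is a constant $c>0$ such that
$$\mathbb E[\mathbf 1_{\mathcal G}\varsigma_m^2]\le C(k\eta^2+1/h)\le n^{-4c}.$$

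Call $m$ good if $\varsigma_m\le n^{-c}$. Each class is good with probability $1-o(1)$, uniformly in $m$. The $2^J$ indices $m_\omega$ are independent of the training set, so all of them are good with probability $1-o(1)$. A Gaussian union bound gives $a_h\max_{m\text{ good}}|\epsilon_m|\to0$ in probability.

A correct prediction requires the true class to score at least as high as every $m_\omega$. The limit superior of the accuracy is therefore at most the probability that $\omega=\operatorname{sign}\zeta$ maximizes $G_\omega+\sqrt{2/\pi}\,\omega^\top\zeta$. By Fact 4 and Jensen's inequality, this probability is
$$\mathbb E\prod_{i=1}^J\frac1{1+e^{-2\sqrt{2/\pi}\,|\zeta_i|}}\le\big(1+e^{-4/\pi}\big)^{-J}<(4/5)^J.\qquad∎$$
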